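# Convergence of stochastic gradient descent and global optimization for Gaussian random rough surfaces in solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal design of random rough interfaces in a two-dimensional periodic solar cell under TE polarization. The cell contains an absorbing layer, and samples whose interfaces would meet are modified so that each layer keeps a prescribed minimal thickness. Li, Bao, Cao and Lin proved that stochastic gradient descent converges for this problem when the surfaces depend on finitely many uniform random variables and the iterates remain in a given box. We prove convergence of the projected method for Gaussian surfaces with the full Karhunen–Loève series. The stationarity residual tends to zero almost surely and in every moment. For suitable step sizes, its mean square averaged over $N$ iterations is $O(N^{-1/2})$, uniformly in the truncation level. For independent coefficients, Gaussian covariance and finitely many incident waves, we also show that a deterministic procedure finds a global minimizer to accuracy $\epsilon$ in the objective with $\exp(C(\log 1/\epsilon)^{3/4})$ exact PDE solves. Both results rest on a stability estimate for layered gratings that is polynomial in the slope of the interfaces and exponential in their height. The exponential growth is sharp.

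**AMS subject classifications:** 35J05, 35B45, 49M41, 49Q10, 60H35, 90C26

**Key words:** Optimal design, Gaussian random surface, solar cell, Helmholtz equation, Carleman estimate, stochastic gradient descent method.

## 1 Introduction

The silicon layer of a thin-film solar cell is too thin to capture long-wavelength light in a single pass. Random textures on the interfaces scatter the light and keep it inside the cell for longer [13]. Fabrication controls only the statistics of such a texture, so the designer chooses a root mean square height and a correlation length for each interface, with the aim of minimizing the mean reflectivity.

This task was cast as a random PDE-constrained optimization problem in [3], and stochastic gradient methods for it were developed in [19, 22]. The closest work to ours is that of Li, Bao, Cao and Lin [19]. Their Theorem 4.1 states that the mean square gradient of the objective tends to zero along the iteration. It requires uniformly distributed Karhunen–Loève coefficients, a finite expansion, and iterates that stay in a fixed box. The constants depend on the number of terms, and no rate is stated. Gaussian surfaces, which are used in all four numerical examples of [19], are not covered.

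The general theory of stochastic gradient methods [10, 14, 15] does not settle the Gaussian case, since it assumes regularity of the objective and moment bounds for the sampled gradients. In [19] these come from compactness of the set of surfaces, and in the shape optimization problem of [9] the random boundary is likewise confined to a fixed annulus. A Gaussian surface can be arbitrarily high and steep, so one needs to know how the stability constant of the Helmholtz problem grows with the geometry. The estimates for random gratings in [4] concern one perfectly conducting surface whose height is bounded over all samples. Unbounded random shapes are treated for elliptic model problems in [11]. A layered grating is harder, because its transparent layers can guide waves [6].

We work with the two-dimensional TE model of [19], with at least one absorbing layer. Gaussian interfaces cross with positive probability, and that model is then undefined. We complete it by enforcing an arbitrary minimal layer thickness $d>0$, which changes no sample whose layers all have thickness at least $2d$. In this setting we obtain three results.

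First, the stability constant is at most $C(1+L)^Ce^{CH}$, where $L$ is the largest slope and $H$ is the height of the structure (Theorem 3.1). The refractive indices need not be ordered, and no frequency or incident angle is excluded.

Second, the projected form of the algorithm in [19] converges for Gaussian coefficients and infinite expansions, almost surely and with a rate (Theorem 4.1). This covers a fixed incident wave, a frequency band and a range of angles, and it allows inexact gradients.

Third, we go beyond stationary points. For independent Gaussian or uniform coefficients, Gaussian covariance and finitely many incident waves, a deterministic choice of the initial guess comes within $\exp(-c(\log N)^{4/3})$ of the global minimum after $N$ exact solves (Theorem 5.1). This is faster than every algebraic rate. The result is asymptotic: its constants may be large, and we report no numerical experiments.

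Several ideas in the proofs are known. Deriving resolvent bounds from damping and Carleman estimates goes back to Lebeau [18]. Spectral gaps and convex weights are established tools in unique continuation [1, 17], and gaps exclude superexponential decay on straight cylinders of low dimension [12]. Our new step is a weight that follows the gaps of a cross-section which changes with the height. It yields the exponent $H$ where general bounded complex potentials in the plane lead to $H^{4/3}$ [20], and Theorem 5.1 depends on this gain. We also use the vertical Rellich identity as in [7], shape holomorphy as in [16], and the Moreau envelope argument of Davis and Drusvyatskiy [10].

Section 2 describes the model and the design problems. In Section 3 we prove the stability estimate and bound all shape derivatives of the reflectivity. Section 4 contains the algorithm and its convergence analysis, and Section 5 treats the global minimum.

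## 2 Formulation of the design problems

### 2.1 The scattering model

Fix the period $\Lambda$, the number of interfaces $\ell\ge2$, and $d>0$. Let $X$ be the space of $\ell$-tuples $F=(F_1,\dots,F_\ell)$ of real $\Lambda$-periodic $C^1$ functions, and set

$$\|F\|_X=\max_j\big(\|F_j\|_\infty+\|F_j'\|_\infty\big),\qquad X_d=\{F\in X: F_{j+1}-F_j\ge d\ \text{ for } j<\ell\}.$$

For $F\in X_d$, let $\Gamma_j$ be the graph of $F_j$. The layer $D_j$ lies between $\Gamma_j$ and $\Gamma_{j+1}$, the region $D_\ell$ lies above $\Gamma_\ell$, and $\Gamma_1$ is perfectly conducting. In $D_j$ we put $V=V_j:=k_0^2\varepsilon_{r,j}$, where $k_0$ is the free-space wavenumber and $\varepsilon_{r,j}$ is the relative permittivity. We assume the following, with constants $K\ge1$ and $\gamma>0$.

**(A1)** $|V_j|\le K$ and $\operatorname{Im}V_j\ge0$ for all $j$, $V_\ell>0$, and $\max_{j<\ell}\operatorname{Im}V_j\ge\gamma$.

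For an incident angle $\theta\in(-\frac\pi2,\frac\pi2)$, set

$$\tau=\sqrt{V_\ell}\sin\theta,\qquad \kappa_n=\tau+\frac{2\pi n}{\Lambda},\qquad \eta_n=\sqrt{V_\ell-\kappa_n^2},$$

where $\eta_n$ has nonnegative real and imaginary parts. The incident wave is $e^{i(\tau x_1-\eta_0x_2)}$. The total field solves $\Delta u+Vu=0$ above $\Gamma_1$, vanishes on $\Gamma_1$, and is quasi-periodic, that is, $u(x_1+\Lambda,x_2)=e^{i\tau\Lambda}u(x_1,x_2)$.

Choose $b\ge\max F_\ell+d$, and let $D=\{0<x_1<\Lambda,\ F_1(x_1)<x_2<b\}$. Denote by $H^1_\tau(D)$ the quasi-periodic $H^1$ functions vanishing on $\Gamma_1$. Writing $u(x_1,b)=\sum_n\hat u_ne^{i\kappa_nx_1}$, define $Tu=\sum_n i\eta_n\hat u_ne^{i\kappa_nx_1}$. The field is the solution $u\in H^1_\tau(D)$ of

$$a(u,w):=\int_D(\nabla u\cdot\nabla\bar w-Vu\bar w)\,dx-\langle Tu,w\rangle=\langle g,w\rangle\quad\text{for all }w\in H^1_\tau(D). \tag{2.1}$$

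Here $g=-2i\eta_0e^{i(\tau x_1-\eta_0b)}$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing on $x_2=b$. Every $u\in H^1_\tau(D)$ satisfies

$$\begin{aligned}\operatorname{Re}a(u,u)&\ge\|\nabla u\|_{L^2}^2-K\|u\|_{L^2}^2,\\ -\operatorname{Im}a(u,u)&=\int_D\operatorname{Im}V\,|u|^2dx+\Lambda\sum_{\eta_n>0}\eta_n|\hat u_n|^2.\end{aligned} \tag{2.2}$$

Up to phase factors, the reflection coefficients are $r_n=\hat u_n-\delta_{n0}e^{-i\eta_0b}$. Taking $w=u$ in (2.1) and using (2.2) gives two expressions for the reflectivity:

$$R(F):=\sum_{\eta_n>0}\frac{\eta_n}{\eta_0}|r_n|^2=1-\frac1{\Lambda\eta_0}\int_D\operatorname{Im}V\,|u|^2dx. \tag{2.3}$$

Thus $0\le R\le1$, and $R$ does not depend on $b$. Without absorption one would have $R\equiv1$ and nothing to optimize.

### 2.2 The random interfaces

The design variable is $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)\in U=U_0^\ell$, where $\alpha_j=(\alpha_j^{(1)},\alpha_j^{(2)})$. As in [19, Theorem 4.1], $U_0=[0,\beta_1]\times[\beta_2,\Lambda]$, with $\beta_1>0$ and $0<\beta_2<\Lambda$. Let $\varphi_p(x_1)$ equal $\cos(2\pi px_1/\Lambda)$ for $p\ge0$ and $\sin(2\pi|p|x_1/\Lambda)$ for $p<0$. For a sample $\zeta$, the profiles with mean heights $f_j^a$ are

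$$f_j(\zeta;\alpha_j;x_1)=f_j^a+\sum_{p\in\mathbb Z}\sigma_p(\alpha_j)\,\xi_{jp}(\zeta)\,\varphi_p(x_1). \tag{2.4}$$

**(A2)** The numbers $w_p=(1+|p|)\|\sigma_p\|_{C^2(U_0)}$ are summable, and $\sup_{j,p}E[e^{t|\xi_{jp}|}]<\infty$ for every $t>0$.

Standard Gaussian variables and uniformly bounded variables satisfy the second condition, and independence is not required. Any finite expansion with $C^2$ amplitudes satisfies the first. The main example is the $\Lambda$-periodization of the Gaussian covariance $(\alpha^{(1)})^2\exp(-x_1^2/(\alpha^{(2)})^2)$, for which Poisson summation gives

$$\sigma_p(\alpha)=\alpha^{(1)}\Big(\frac{(2-\delta_{p0})\sqrt\pi\,\alpha^{(2)}}{\Lambda}\Big)^{1/2}\exp\Big(-\frac{\pi^2p^2(\alpha^{(2)})^2}{2\Lambda^2}\Big). \tag{2.5}$$

The profiles (2.4) may cross. To obtain a layered structure, fix a smooth function $\chi$ with

$$\chi\ge d,\qquad \chi(t)=t\ \text{ for }t\ge2d,\qquad \|\chi^{(m)}\|_\infty\le C^m(m!)^2\ \text{ for } m\ge1. \tag{2.6}$$

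One example is the convolution of $\max(t,d)$ with the standard mollifier supported in $[-d,d]$. The interfaces of the cell are $F=\Psi(f)\in X_d$, where

$$F_1=f_1,\qquad F_{j+1}=F_j+\chi(f_{j+1}-f_j). \tag{2.7}$$

If all differences $f_{j+1}-f_j$ are at least $2d$, then $F=f$. Any other rule that assigns a reflectivity in $[0,1]$ to the remaining samples changes the mean reflectivity by at most their probability. For a finite expansion with uniform coefficients whose interfaces never touch, compactness gives $F=f$ for all samples once $d$ is small. This is the setting of [19, Theorem 4.1].

### 2.3 The objective function

Let $\mu$ be a probability measure on pairs $(\lambda,\theta)$ of wavelengths and incident angles. We suppose that the $V_j$ are Borel functions of $\lambda$ and that (A1) holds $\mu$-almost everywhere with the same $K$ and $\gamma$. Define

$$\mathcal R(f)=\int R(\Psi(f);\lambda,\theta)\,d\mu,\qquad R(\zeta;\boldsymbol\alpha)=\mathcal R(f(\zeta;\boldsymbol\alpha)).$$

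The design problem is

$$\min_{\boldsymbol\alpha\in U}Q(\boldsymbol\alpha),\qquad Q(\boldsymbol\alpha)=E[R(\zeta;\boldsymbol\alpha)]. \tag{2.8}$$

Up to normalization, Problems (I), (II) and (III) of [19] correspond to a point mass, a uniform measure on a band of wavelengths, and a uniform measure on an interval of angles.

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on the sample, on $\boldsymbol\alpha$, or on $(\lambda,\theta)$.

## 3 Stability and the derivatives of the reflectivity

To integrate the gradient against a Gaussian measure, we need bounds that are explicit in the size of the interfaces. We state them here and prove them in Sections 3.1 and 3.2.

**Theorem 3.1.** Assume (A1). Let $F\in X_d$, $H=b-\min F_1$ and $L=\max_j\|F_j'\|_\infty$. For every bounded antilinear functional $\mathfrak g$ on $H^1_\tau(D)$, the equation $a(u,\cdot)=\mathfrak g$ has a unique solution, and

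$$\|u\|_{H^1(D)}\le C(1+L)^Ce^{CH}\|\mathfrak g\|, \tag{3.1}$$

where $C$ depends only on $\Lambda$, $d$, $K$ and $\gamma$.

**Theorem 3.2.** Assume (A1). The function $\mathcal R$ is infinitely Fréchet differentiable on $X$, and

$$\|D^m\mathcal R(f)\|\le(m!)^2e^{Cm(1+\|f\|_X)}\quad\text{for all }m\ge1\text{ and } f\in X. \tag{3.2}$$

### 3.1 Proof of Theorem 3.1

In this subsection, the norm $\|\cdot\|$ of a function is its $L^2$ norm over one period, and a set in the subscript restricts the integration. We write $D_f=\{0<x_1<\Lambda,\ x_2>f(x_1)\}$. The first lemma is a Carleman estimate whose weight has a slope bounded independently of the surface.

**Lemma 3.3.** There is $s_0=s_0(K,\Lambda)$ with the following property. For every smooth $\Lambda$-periodic $f$ and every real $\tau$, there is a function $\phi(x_2)$ with $s_0\le\phi'\le2s_0$ such that

$$2K\|e^\phi u\|_{D_f}\le\|e^\phi\Delta u\|_{D_f} \tag{3.3}$$

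for all quasi-periodic $H^2$ functions $u$ that vanish on the graph of $f$ and for large $x_2$.

*Proof.* Let $W\ge1$ be a constant to be fixed at the end, and put $s_0=2W(1+\Lambda)$.

*Step 1: the weight.* Let $Y_t$ be the space of quasi-periodic $H^1$ functions $y(x_1)$ that vanish on $\{f\ge t\}$. These spaces increase with $t$. The form $\|y'\|^2$ on $Y_t$ has discrete spectrum. Let $Y_t(\omega)$ be the span of its eigenfunctions with eigenvalue at most $\omega$, and put $N(t,\omega)=\dim Y_t(\omega)$. By the min-max principle, $N$ is nondecreasing in both arguments, and

$$N(t,\omega)\le\#\{n:\kappa_n^2\le\omega\}\le1+\Lambda\sqrt\omega .$$

Set $\omega_m=s_0^2$ for integers $m\le\min f$, and continue upward as follows. Call the slab $I_m=(0,\Lambda)\times(m,m+1)$ *good* if

$$N(m+1,\omega_m+W)=N(m,\omega_m-W),$$

and in that case put $\omega_{m+1}=\omega_m$. Otherwise call it *bad*, and put $\omega_{m+1}=\omega_m+2W$.

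The integer $N(m,\omega_m-W)$ is nondecreasing in $m$, and it increases by at least one across every bad slab. Hence at most $1+\Lambda\sqrt{\omega_m}$ bad slabs lie below height $m$, and

$$\omega_m\le s_0^2+2W(1+\Lambda\sqrt{\omega_m})\le s_0^2+s_0\sqrt{\omega_m}.$$

It follows that $\sqrt{\omega_m}\le2s_0$. Let $\omega(x_2)$ be the piecewise linear interpolant of the $\omega_m$, let $s=\sqrt\omega$, and let $\phi$ be a primitive of $s$. Then $s_0\le s\le2s_0$ and $0\le s'\le W/s_0\le1$.

*Step 2: a global inequality.* Put $v=e^\phi u$ and $Sv=\Delta v+\omega v$ in $D_f$, and extend both by zero. Then

$$\mathcal Pv:=Sv-2s\,\partial_2v=e^\phi\Delta u+s'v .$$

The outward normal $\nu$ on the graph of $f$ has $\nu_2<0$, so the Rellich identity gives

$$-2\operatorname{Re}\int_{D_f}Sv\,\partial_2\bar v\,dx=\int_{D_f}\omega'|v|^2dx-\int_{x_2=f(x_1)}\nu_2|\partial_\nu v|^2\ \ge\ \int_{D_f}\omega'|v|^2dx .$$

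Expanding $\int s^{-1}|\mathcal Pv|^2dx$ and multiplying by $s_0$, we obtain

$$\|\mathcal Pv\|^2\ge\tfrac12\|Sv\|^2+4s_0^2\|\partial_2v\|^2+2s_0\int\omega'|v|^2dx. \tag{3.4}$$

On bad slabs $\omega'=2W$. The last term is therefore at least $4W^2\sum_{I_m\text{ bad}}\|v\|^2_{I_m}$.

*Step 3: good slabs.* Let $I=I_m$ be good, so that $\omega=\omega_m$ on $I$. The spaces $Y=Y_m(\omega-W)$ and $\tilde Y=Y_{m+1}(\omega+W)$ have the same dimension. Let $\Pi$ be the $L^2$-orthogonal projection onto $\tilde Y$. For $y\in Y\subset Y_{m+1}$,

$$(\omega+W)\|y-\Pi y\|^2\le\|y'\|^2\le(\omega-W)\|y\|^2 ,$$

and so $\|\Pi y\|^2\ge\frac{2W}{\omega+W}\|y\|^2$. Thus $\Pi$ maps $Y$ bijectively onto $\tilde Y$, and $\Pi_Y=(\Pi|_Y)^{-1}\Pi$ has norm at most $2s_0$ on $L^2(0,\Lambda)$.

Apply $\Pi_Y$ on each horizontal line in $I$, and set

$$v_-=\Pi_Yv,\qquad v_+=v-v_-,\qquad w=v_+-v_- .$$

For almost every $x_2\in(m,m+1)$ we have $v_-\in Y$, $v_+\in Y_{m+1}$ and $\Pi v_+=0$. The cross terms cancel in the real part, so on such a line

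$$\begin{aligned}\operatorname{Re}\int_0^\Lambda(\partial_1v\,\partial_1\bar w-\omega v\bar w)\,dx_1&=\big(\|\partial_1v_+\|^2-\omega\|v_+\|^2\big)-\big(\|\partial_1v_-\|^2-\omega\|v_-\|^2\big)\\ &\ge W\big(\|v_+\|^2+\|v_-\|^2\big)=\tfrac W2\big(\|v\|^2+\|w\|^2\big).\end{aligned}$$

Since $\Pi_Y$ does not depend on $x_2$, we have $w\in H^1(I)$ and $\|\partial_2w\|_I\le5s_0\|\partial_2v\|_I$. Functions in $Y$ vanish where $f\ge m$, so $w$ vanishes on and below the graph of $f$.

Let $\psi=\sin\pi(x_2-m)$ on $I$. We may test $-Sv$ against $\psi^2w$ without boundary terms, which gives

$$\tfrac W2\big(\|\psi v\|_I^2+\|\psi w\|_I^2\big)\le\big(\|Sv\|_I+2\pi\|\partial_2v\|_I\big)\|\psi w\|_I+5s_0\|\partial_2v\|_I^2 .$$

Young's inequality then yields

$$W^2\|\psi v\|_I^2\le\big(\|Sv\|_I+2\pi\|\partial_2v\|_I\big)^2+10Ws_0\|\partial_2v\|_I^2 .$$

The Poincaré inequality in $x_2$ gives $\|v\|_I\le C(\|\psi v\|_I+\|\partial_2v\|_I)$. As $W\le s_0$, we conclude that

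$$W^2\|v\|_I^2\le C\big(\|Sv\|_I^2+s_0^2\|\partial_2v\|_I^2\big)$$

with an absolute constant $C$.

Summing over all slabs and using (3.4), we find an absolute constant $C_0\ge1$ with

$$W\|v\|\le C_0\|\mathcal Pv\|\le C_0\big(\|e^\phi\Delta u\|+\|v\|\big).$$

The choice $W=C_0(2K+1)$ proves (3.3). ∎

We also need the classical estimate on a full cylinder. Suppose that $s>0$ has distance at least $\delta$ from every $|\kappa_n|$. Then $|(i\xi+s)^2-\kappa_n^2|\ge\delta s$ for all real $\xi$. By Plancherel's theorem,

$$\delta s\,\|e^{-sx_2}w\|\le\|e^{-sx_2}\Delta w\| \tag{3.5}$$

whenever $e^{-sx_2}w$ is a quasi-periodic $H^2$ function on $(0,\Lambda)\times\mathbb R$. The set $\{\pm\kappa_n\}$ has period $2\pi/\Lambda$ and at most two points in each period. Hence every interval of length $2\pi/\Lambda$ in $(0,\infty)$ contains an admissible $s$ with $\delta=\pi/(2\Lambda)$.

**Lemma 3.4.** Let $f$ be smooth and periodic, let $0<r\le\rho\le\min(1,\Lambda)/8$, and let $z=(z_1,z_2)$ satisfy $z_2\ge\max f+4\rho$. Suppose that $u$ is quasi-periodic, is locally $H^2$ up to the graph of $f$, vanishes on that graph, and satisfies $\Delta u+Vu=h$ in $D_f$, where $|V|\le K$ and $h\in L^2$. Suppose also that $u$ and its derivatives up to order two are bounded for large $x_2$. Then

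$$\|e^{-C|x_2-z_2|}u\|_{D_f}\le Cr^{-C}\big(\|u\|_{B_r(z)}+\|h\|\big), \tag{3.6}$$

where $C$ depends only on $K$, $\Lambda$ and $\rho$.

*Proof. Step 1: reduction to a strip.* Let $\Sigma_t=(0,\Lambda)\times(z_2-t,z_2+t)$. Take a smooth cutoff $\vartheta(x_2)$ that equals $1$ below $z_2-\rho/2$ and $0$ above $z_2+\rho/2$. Caccioppoli's inequality gives $\|[\Delta,\vartheta]u\|\le C(\|u\|_{\Sigma_\rho}+\|h\|)$.

Apply (3.3) to $\vartheta u$, with the normalization $\phi(z_2)=0$. Apply (3.5) to $(1-\vartheta)u$ with the weight $e^{-s(x_2-z_2)}$, choosing $s\le C$ so that $\delta s\ge2K$. In both cases the term containing $V$ is absorbed by the left side. On the support of the relevant cutoff, each weight lies between $e^{-C|x_2-z_2|}$ and $C$. Adding the two estimates gives

$$\|e^{-C|x_2-z_2|}u\|_{D_f}\le C\big(\|u\|_{\Sigma_\rho}+\|h\|\big). \tag{3.7}$$

In particular,

$$\|u\|_{\Sigma_{4\rho}}\le C_1\big(\|u\|_{\Sigma_\rho}+\|h\|\big). \tag{3.8}$$

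*Step 2: three discs.* Let $\varrho=|x-z|$. Use $\log\varrho$ and the polar angle as coordinates on a cylinder of period $2\pi$. For positive half-integers $s$, estimate (3.5) becomes

$$\tfrac s2\|\varrho^{-s-1}w\|\le\|\varrho^{1-s}\Delta w\|$$

for $H^2$ functions $w$ with compact support in $B_{4\rho}(z)\setminus\{z\}$.

Let $w$ be $u$ times a radial cutoff that equals $1$ for $r/2\le\varrho\le3\rho$ and is supported in $r/4\le\varrho\le7\rho/2$. For $s\ge4K$ the potential is absorbed. By Caccioppoli's inequality, the inner commutator has norm at most $C(r^{-2}\|u\|_{B_r(z)}+\|h\|)$, and the outer one has norm at most $C(\|u\|_{B_{4\rho}(z)}+\|h\|)$. Multiplying by $(2\rho)^{s+1}$ gives

$$\|u\|_{B_{2\rho}(z)}\le C(2/3)^s\|u\|_{\Sigma_{4\rho}}+C_sr^{-s-1}\big(\|u\|_{B_r(z)}+\|h\|\big), \tag{3.9}$$

where the first constant is independent of $s$. The same inequality holds at every center of height $z_2$.

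*Step 3: a chain of discs.* Put $z^i=z+(i\rho,0)$ for $0\le i\le\Lambda/\rho$. We claim that for every $\delta>0$ there is $C_\delta$ with

$$\|u\|_{B_{2\rho}(z^i)}\le\delta\|u\|_{\Sigma_{4\rho}}+C_\delta r^{-C_\delta}\big(\|u\|_{B_r(z)}+\|h\|\big).$$

For $i=0$ this is (3.9) with $s$ large. To pass from $i$ to $i+1$, use (3.9) at $z^{i+1}$ with $r=\rho$ and $C(2/3)^s\le\delta/2$. Since $B_\rho(z^{i+1})\subset B_{2\rho}(z^i)$, the claim for $i$, with a sufficiently small value in place of $\delta$, completes the step.

The discs $B_{2\rho}(z^i)$ cover one period of the strip $\Sigma_\rho$. Sum over $i$, insert (3.8), and choose $\delta$ small enough to absorb $\|u\|_{\Sigma_\rho}$. This gives $\|u\|_{\Sigma_\rho}\le Cr^{-C}(\|u\|_{B_r(z)}+\|h\|)$, and (3.6) follows from (3.7). ∎

We now prove Theorem 3.1, first for smooth $F$. Choose $j<\ell$ with $\operatorname{Im}V_j\ge\gamma$, and let $z_1$ be a maximum point of $F_1$. Set

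$$z_2=F_j(z_1)+\frac d2,\qquad \rho=\frac{\min(1,\Lambda,d)}8,\qquad r=\frac\rho{1+L}.$$

Then $z_2\ge\max F_1+4\rho$, and $B_r(z)$ lies in the periodic continuation of $D_j$.

Suppose that $a(u,w)=-\int_Dh\bar w\,dx$ for all $w$, where $h\in L^2(D)$. Extend $h$ by zero and $u$ by $\sum_n\hat u_ne^{i\kappa_nx_1+i\eta_n(x_2-b)}$ for $x_2>b$. By elliptic regularity, Lemma 3.4 applies with $f=F_1$. Together with (2.2), it gives

$$\|u\|_D\le\Theta\big(\|u\|_{B_r(z)}+\|h\|\big),\qquad \gamma\|u\|^2_{B_r(z)}\le\|h\|\,\|u\|_D,$$

where $\Theta=C(1+L)^Ce^{CH}\ge1$. Therefore

$$\|u\|_D\le C\Theta^2\|h\|. \tag{3.10}$$

This proves uniqueness, and existence follows from (2.2) and the Fredholm alternative.

For general $\mathfrak g$, let $u_0$ solve the coercive problem $a(u_0,w)+(K+1)\int_Du_0\bar w\,dx=\mathfrak g(w)$. Then $\|u_0\|_{H^1}\le\|\mathfrak g\|$, and (3.10) applies to $u-u_0$ with $h=-(K+1)u_0$. Hence $\|u\|_D\le C\Theta^2\|\mathfrak g\|$. The first inequality in (2.2) now gives (3.1).

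To treat $C^1$ profiles, we flatten the layers. Put $F_{\ell+1}=b$, and map $\hat D=(0,\Lambda)\times(1,\ell+1)$ onto $D$ by

$$x_1=y_1,\qquad x_2=(j+1-y_2)F_j(y_1)+(y_2-j)F_{j+1}(y_1)\quad\text{for } j\le y_2\le j+1 .$$

With $J=\partial x_2/\partial y_2$ and $q=\partial x_2/\partial y_1$, the form $a$ becomes

$$\begin{aligned}\hat a_F(u,w)=\int_{\hat D}\Big[&J\,\partial_1u\,\partial_1\bar w-q(\partial_1u\,\partial_2\bar w+\partial_2u\,\partial_1\bar w)\\&+\frac{1+q^2}{J}\,\partial_2u\,\partial_2\bar w-VJu\bar w\Big]dy-\langle Tu,w\rangle,\end{aligned} \tag{3.11}$$

in which $V$ no longer depends on $F$. Mollifying $F$ keeps it in $X_d$, keeps $b$ admissible, does not increase $H$ or $L$, and gives convergence in $X$. The coefficients of (3.11) and of the transported $H^1$ norms then converge uniformly. The uniform bound (3.1) for the inverses passes to the limit, and Theorem 3.1 is proved. ∎

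**Remark 3.5.** The exponential factor in (3.1) is necessary. Take $\ell=4$, flat interfaces, an absorbing layer $D_1$, and real values $V_2=V_4<\kappa_n^2<V_3$ for some $n$. Let $k=(V_3-\kappa_n^2)^{1/2}$, and choose the thickness $t\ge d$ of $D_3$ so that $k\tan(kt/2)=|\eta_n|$. Between two half-spaces with coefficient $V_4$, this layer guides a mode that decays vertically at the rate $|\eta_n|$. Let the thickness of $D_2$ grow, and cut the mode off in the lowest unit slab of $D_2$. The resulting function has norm at least $c$ and residual $O(e^{-|\eta_n|H})$. The stability constant is therefore at least $ce^{|\eta_n|H}$.

### 3.2 Proof of Theorem 3.2

Fix $F\in X_d$, and put $M=1+\|F\|_X$ and $b=M+d$. Let $A(F)$ be the operator defined by (3.11) from $H^1_\tau(\hat D)$ to its antidual. The change of variables distorts the $H^1$ norm by a factor polynomial in $M$, so Theorem 3.1 gives $\|A(F)^{-1}\|\le e^{CM}$.

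Keep $b$ fixed, and let $\tilde F$ be complex-valued with $\|\tilde F-F\|_X<d/4$. Then $\operatorname{Re}J\ge d/2$. Thus $A(\tilde F)$ is holomorphic in $\tilde F$, and $\|A(\tilde F)-A(F)\|\le CM^2\|\tilde F-F\|_X$. The right side of (2.1) is independent of $\tilde F$ and has norm at most $C\eta_0$. By the Neumann series, the transported solution $u(\tilde F)$ is holomorphic and bounded by $\eta_0e^{CM}$ on a complex ball of radius $e^{-CM}$ about $F$. In view of (2.3), the expression

$$1-\frac1{\Lambda\eta_0}\int_{\hat D}\operatorname{Im}V\;J(\tilde F)\,u(\tilde F)\,\overline{u\big(\overline{\tilde F}\big)}\,dy$$

extends $R$ holomorphically to this ball, with the bound $e^{CM}$.

The radius and the bound are uniform in $(\lambda,\theta)$. After the factor $e^{i\tau x_1}$ is removed from $u$, the operator depends continuously on $(V_1,\dots,V_\ell,\theta)$, so the extension is measurable in $(\lambda,\theta)$. Hence $R_\mu=\int R\,d\mu$ has an extension of the same kind, and Cauchy's estimates give

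$$\|D^mR_\mu(F)\|\le m!\,e^{CmM}\quad\text{for } m\ge1. \tag{3.12}$$

On the Banach algebra of periodic $C^1$ functions, the map $y\mapsto\chi\circ y$ is smooth, with $m$th derivative $(y_1,\dots,y_m)\mapsto\chi^{(m)}(y)\,y_1\cdots y_m$. By (2.6),

$$\|\Psi(f)\|_X\le C(1+\|f\|_X),\qquad \|D^m\Psi(f)\|\le C^m(m!)^2(1+\|f\|_X).$$

It remains to compose these bounds. Suppose that two maps $g_1,g_2$ satisfy $\|D^kg_i\|\le(k!)^2A^k$ for all $k\ge1$ at corresponding points, with a number $A\ge1$. Faà di Bruno's formula gives

$$\frac{\|D^m(g_1\circ g_2)\|}{m!}\le\sum_{k=1}^m\ \sum_{\substack{m_1+\dots+m_k=m\\ m_i\ge1}}k!\,m_1!\cdots m_k!\,A^{k+m}\le m!\,(2A^2)^m. \tag{3.13}$$

Here we used that there are $2^{m-1}$ terms and that $k!\,m_1!\cdots m_k!\le k!\,(m-k+1)!\le m!$. Applying (3.13) to $\mathcal R=R_\mu\circ\Psi$ with $A=e^{C(1+\|f\|_X)}$ proves (3.2). ∎

## 4 The stochastic gradient descent method for unbounded random interfaces

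### 4.1 The algorithm

For each incident wave, the derivative of the reflectivity is obtained by the adjoint state method. Let $u^*$ solve $\hat a_F(w,u^*)=\sum_{\eta_n>0}\frac{\eta_n}{\eta_0}\bar r_n\hat w_n$ for all $w$. Differentiating the transported form of (2.1) gives

$$DR(F)[\delta F]=-2\operatorname{Re}\big(D_F\hat a_F[\delta F]\big)(u,u^*).$$

The chain rule and integration against $\mu$ then give $D_{\boldsymbol\alpha}R(\zeta;\boldsymbol\alpha)$.

We analyze the mini-batch iteration of [19], followed by the Euclidean projection $\Pi_U$ onto the box $U$. An error $e_n$ is allowed in the gradient, to account for truncation or discretization.

**Algorithm 1.** Fix $\boldsymbol\alpha^{(0)}\in U$, a batch size $M_0\ge1$ and deterministic step sizes $h_n>0$. For $n=0,1,\dots$:

- Draw independent samples $\zeta_{n,1},\dots,\zeta_{n,M_0}$, independently of the past.
- Compute $G_n=\frac1{M_0}\sum_{m=1}^{M_0}D_{\boldsymbol\alpha}R(\zeta_{n,m};\boldsymbol\alpha^{(n)})+e_n$.
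- Update $\boldsymbol\alpha^{(n+1)}=\Pi_U(\boldsymbol\alpha^{(n)}-h_nG_n)$.

### 4.2 Convergence of the algorithm

We measure stationarity by the residual

$$\mathcal G(\boldsymbol\alpha)=\boldsymbol\alpha-\Pi_U\big(\boldsymbol\alpha-\nabla Q(\boldsymbol\alpha)\big),$$

which vanishes exactly at the first-order stationary points of (2.8). We write $|\cdot|$ for the Euclidean norm, and $E_n$ for the expectation conditioned on the history before step $n$.

**Theorem 4.1.** Assume (A1) and (A2), and suppose that $E_n|e_n|^2\le C_e\min(1,h_n)$ for a constant $C_e\ge0$. Then Algorithm 1 for problem (2.8) has the following properties.

(1) For every $N\ge1$,

$$\sum_{n<N}h_nE\big[|\mathcal G(\boldsymbol\alpha^{(n)})|^2\big]\le C\Big(1+\sum_{n<N}h_n^2\Big). \tag{4.1}$$

In particular, $h_n=N^{-1/2}$ gives $\frac1N\sum_{n<N}E[|\mathcal G(\boldsymbol\alpha^{(n)})|^2]\le 2CN^{-1/2}$.

(2) If $\sum h_n=\infty$ and $\sum h_n^2<\infty$, then $\mathcal G(\boldsymbol\alpha^{(n)})\to0$ almost surely and in $L^q$ for every $q<\infty$. Almost surely, every limit point of the iterates is stationary and $Q(\boldsymbol\alpha^{(n)})$ has a limit $Q_\infty$. Moreover,

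$$E[Q_\infty]\le Q(\boldsymbol\alpha^{(0)})+C\sum_nh_n^2. \tag{4.2}$$

(3) If almost surely $\boldsymbol\alpha^{(n)}-h_nG_n\in U$ for all $n$, then (1) and (2) hold with $\nabla Q$ in place of $\mathcal G$.

The same constant $C$ serves for all batch sizes, for the series (2.4), and for all its truncations.

Part (3), applied with $e_n=0$ to a finite expansion with uniform coefficients and disjoint interfaces, gives the conclusion of [19, Theorem 4.1]. The proof uses the following lemma, in which $R^{P}$ denotes the reflectivity obtained by keeping only the terms $|p|\le P$ in (2.4).

**Lemma 4.2.** Assume (A1) and (A2). For every $1\le q<\infty$ there is $C_q$, independent of $0\le P\le\infty$, such that

$$E\big[\|R^P(\zeta;\cdot)\|^q_{C^2(U)}\big]\le C_q,\qquad E\big[\|R(\zeta;\cdot)-R^P(\zeta;\cdot)\|_{C^1(U)}^q\big]^{1/q}\le C_q\sum_{|p|>P}w_p. \tag{4.3}$$

In particular, $Q\in C^2(U)$ and $\nabla Q=E[D_{\boldsymbol\alpha}R]$.

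*Proof.* Let $Z=1+\sum_{j,p}w_p|\xi_{jp}|$ and $\bar w=\ell\sum_pw_p$. Jensen's inequality gives

$$E[e^{tZ}]\le e^t\sup_{j,p}E[e^{t\bar w|\xi_{jp}|}]<\infty\quad\text{for all }t>0.$$

The series (2.4) therefore converges almost surely in $C^2(U;X)$, and it and its partial sums have norm at most $CZ$. By Theorem 3.2 and the chain rule, $\|R^P\|_{C^2(U)}\le e^{CZ}$. The mean value theorem, applied to $\mathcal R$ and $D\mathcal R$, also gives

$$\|R-R^P\|_{C^1(U)}\le e^{CZ}\sum_j\sum_{|p|>P}w_p|\xi_{jp}|.$$

The inequalities of Hölder and Minkowski yield (4.3). Differentiation under the expectation is justified by dominated convergence. ∎

For the amplitudes (2.5), the tail in (4.3) is at most $Ce^{-cP^2}$. When $h_n\le1$, the error condition of Theorem 4.1 is thus met by keeping $O(1+\sqrt{\log(1/h_n)})$ modes at step $n$.

*Proof of Theorem 4.1.* By Lemma 4.2 there are constants $L_Q>0$ and $C_G$, independent of the truncation and of $M_0$, such that $\nabla Q$ is $L_Q$-Lipschitz and $E_n|G_n|^2\le C_G^2$. Following [10], introduce the envelope

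$$\hat Q(\boldsymbol\alpha)=\min_{\boldsymbol\beta\in U}\big\{Q(\boldsymbol\beta)+L_Q|\boldsymbol\beta-\boldsymbol\alpha|^2\big\}\in[0,1].$$

The function in braces is strongly convex. Denote its minimizer by $\hat{\boldsymbol\alpha}$, and put $\delta(\boldsymbol\alpha)=|\hat{\boldsymbol\alpha}-\boldsymbol\alpha|$. The optimality condition is

$$\big(\nabla Q(\hat{\boldsymbol\alpha})+2L_Q(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\big)\cdot(\boldsymbol\beta-\hat{\boldsymbol\alpha})\ge0\quad\text{for all }\boldsymbol\beta\in U. \tag{4.4}$$

Taking $\boldsymbol\beta=\boldsymbol\alpha$ gives $\nabla Q(\boldsymbol\alpha)\cdot(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\le-L_Q\delta(\boldsymbol\alpha)^2$. Adding the conditions (4.4) for two points shows that $\boldsymbol\alpha\mapsto\hat{\boldsymbol\alpha}$ is $2$-Lipschitz, so $\delta$ is $3$-Lipschitz. Condition (4.4) also says that

$$\hat{\boldsymbol\alpha}=\Pi_U\big(\hat{\boldsymbol\alpha}-\nabla Q(\hat{\boldsymbol\alpha})-2L_Q(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\big).$$

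Since $\Pi_U$ is nonexpansive and $Q$ is Lipschitz, we obtain

$$|\mathcal G|\le(2+3L_Q)\,\delta,\qquad 0\le Q-\hat Q\le C\delta. \tag{4.5}$$

Write $\delta_n=\delta(\boldsymbol\alpha^{(n)})$. Using $\hat{\boldsymbol\alpha}^{(n)}$ as a competitor at the next iterate, we have

$$\begin{aligned}\hat Q(\boldsymbol\alpha^{(n+1)})&\le Q(\hat{\boldsymbol\alpha}^{(n)})+L_Q|\boldsymbol\alpha^{(n)}-h_nG_n-\hat{\boldsymbol\alpha}^{(n)}|^2\\&=\hat Q(\boldsymbol\alpha^{(n)})+2L_Qh_nG_n\cdot(\hat{\boldsymbol\alpha}^{(n)}-\boldsymbol\alpha^{(n)})+L_Qh_n^2|G_n|^2 .\end{aligned}$$

Now $E_nG_n=\nabla Q(\boldsymbol\alpha^{(n)})+E_ne_n$ and $2L_Q\delta_n|E_ne_n|\le L_Q^2\delta_n^2+C_eh_n$. Therefore

$$E_n\hat Q(\boldsymbol\alpha^{(n+1)})\le\hat Q(\boldsymbol\alpha^{(n)})-L_Q^2h_n\delta_n^2+Ch_n^2. \tag{4.6}$$

Taking expectations, summing, and using (4.5) proves (1).

Under the hypotheses of (2), inequality (4.6) shows that $\sum h_n\delta_n^2<\infty$ almost surely. To deduce that $\delta_n\to0$, we group the steps into windows of fixed total length, an idea also used in [5]. The martingale $S_n=\sum_{i<n}h_i(|G_i|-E_i|G_i|)$ is bounded in $L^2$, so it converges almost surely. Fix $t>0$, and let $n'$ be the first integer with $\sum_{n\le i<n'}h_i\ge t$. For $n\le i<n'$,

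$$\delta_n\le\delta_i+3\sum_{n\le k<i}h_k|G_k|\le\delta_i+3C_Gt+3\sup_{k\ge n}|S_k-S_n| .$$

In addition, $t\min_{n\le i<n'}\delta_i^2\le\sum_{i\ge n}h_i\delta_i^2\to0$. Hence $\limsup\delta_n\le3C_Gt$ for every $t>0$, and $\delta_n\to0$ almost surely.

By (4.5), $\mathcal G(\boldsymbol\alpha^{(n)})\to0$ almost surely. As $\mathcal G$ is bounded and continuous, the convergence also holds in $L^q$, and all limit points are stationary. By (4.6), the sequence $\hat Q(\boldsymbol\alpha^{(n)})+C\sum_{i\ge n}h_i^2$ is a bounded supermartingale. It converges almost surely, and by (4.5) the sequence $Q(\boldsymbol\alpha^{(n)})$ has the same limit. Taking expectations gives (4.2).

In case (3) the projection is inactive, and Taylor's formula gives

$$E_nQ(\boldsymbol\alpha^{(n+1)})\le Q(\boldsymbol\alpha^{(n)})-\tfrac12h_n|\nabla Q(\boldsymbol\alpha^{(n)})|^2+Ch_n^2 .$$

The argument following (4.6) then applies, with $Q$ in place of $\hat Q$ and the Lipschitz function $|\nabla Q|$ in place of $\delta$. ∎

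## 5 The computation of a global minimizer

The function $Q$ need not be convex, so Theorem 4.1 says nothing about the quality of the stationary points that are reached. For the Gaussian covariance, Theorem 3.2 allows us to compute an initial guess that is globally almost optimal. The construction is a form of anisotropic stochastic collocation [2]; see [8] for sparse polynomial approximation in optimal control with lognormal coefficients. We count exact solves of (2.1) and operations on real numbers. An evaluation of an elementary function or of the error function counts as one operation.

**Theorem 5.1.** Assume (A1), and let $\mu$ have finite support. Let the amplitudes be given by (2.5), and let the $\xi_{jp}$ be independent and either all standard Gaussian or all uniform on $[-\frac12,\frac12]$. For $0<\epsilon<\frac13$, a deterministic procedure computes $\boldsymbol\alpha_\epsilon\in U$ with

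$$Q(\boldsymbol\alpha_\epsilon)\le\min_UQ+\epsilon,\qquad |\mathcal G(\boldsymbol\alpha_\epsilon)|^2\le C\epsilon, \tag{5.1}$$

using at most $\exp\big(C(\log1/\epsilon)^{3/4}\big)$ solves and further operations. If Algorithm 1 is started at $\boldsymbol\alpha_\epsilon$ under the hypotheses of Theorem 4.1(2), then

$$E[Q_\infty]-\min_UQ\le\epsilon+C\sum_nh_n^2 .$$

*Proof.* Let $B$ be a large integer. The constants below do not depend on $B$.

*Step 1: truncation.* Keep the modes $|p|\le B$, and restrict their coefficients to the cube $\Xi=\{|\xi_{jp}|\le B\}$. Regard $R^B$ as a function $\Phi(\boldsymbol\alpha,\xi)$ of $k=2\ell+\ell(2B+1)$ variables on $U\times\Xi$. Lemma 4.2, the Gaussian tail bound and $0\le\Phi\le1$ give

$$\sup_{\boldsymbol\alpha\in U}\big|Q(\boldsymbol\alpha)-E[\mathbf 1_\Xi(\xi)\,\Phi(\boldsymbol\alpha,\xi)]\big|\le Ce^{-cB^2}. \tag{5.2}$$

On $U\times\Xi$ we have $\|f\|_X\le CB$. The profile is affine in $\xi_{jp}$, with derivative of norm at most $Ce^{-cp^2}$. Because $\beta_2>0$, the amplitudes (2.5) extend holomorphically to a fixed complex neighborhood of $U_0$, where they are bounded by $Ce^{-cp^2}$. The $m$th derivative of $f$ in a design variable is thus bounded by $m!\,C^mB$.

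Assign to the $i$th variable the number $p_i=p$ if it is $\xi_{jp}$, and $p_i=0$ if it is a design variable. Theorem 3.2 and (3.13) imply

$$|\partial_i^m\Phi|\le(m!)^2A_i^m\quad\text{for } m\ge1,\qquad A_i=e^{CB-cp_i^2}. \tag{5.3}$$

*Step 2: interpolation.* Put $m=B^2$. Divide the range of the $i$th variable into the least number of equal intervals of length at most $(emA_i)^{-1}$, and interpolate at $m$ Chebyshev points in each interval. By (5.3), the error of interpolation in this one variable is at most

$$(emA_i)^{-m}\,\frac{(m!)^2A_i^m}{m!}\le e^{-m}.$$

Each one-dimensional interpolation operator has norm at most $m$ in the maximum norm. A telescoping sum shows that the tensor product interpolant $\mathcal I\Phi$ satisfies

$$|\Phi-\mathcal I\Phi|\le k\,m^ke^{-m}\le Ce^{-B^2/2} \tag{5.4}$$

on every closed cell, since $k\log m=O(B\log B)$.

Only $O(\sqrt B)$ variables have $A_i>1$. The total number of nodes is therefore at most

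$$\prod_{i=1}^km(1+CBmA_i)\le(CB^5)^k\exp\Big(\sum_{i=1}^k\max(0,CB-cp_i^2)\Big)\le e^{CB^{3/2}}. \tag{5.5}$$

Each node requires one solve for each point in the support of $\mu$.

Let $Q_B(\boldsymbol\alpha)=E[\mathbf 1_\Xi(\xi)\,\mathcal I\Phi(\boldsymbol\alpha,\xi)]$. By (5.2) and (5.4), $|Q-Q_B|\le Ce^{-cB^2}$. On each of at most $e^{CB}$ cells of $U$, the function $Q_B$ is a polynomial of degree less than $2\ell B^2$ in $2\ell$ variables. By independence, the quadrature weights are products of one-dimensional integrals of polynomials against the density, and these are available in closed form. All coefficients of $Q_B$ can thus be computed in $e^{CB^{3/2}}$ operations.

*Step 3: minimization.* We use the following result of Renegar [21, Theorem 1.1]. Whether $r$ polynomial inequalities of degree at most $D\ge2$ in $n$ real variables have a common solution can be decided with $(rD)^{O(n)}$ arithmetic operations and comparisons. Here $n=2\ell$ is fixed. Deciding whether a given sub-box of a cell contains a point with $Q_B\le t$ therefore costs $B^{C}$ operations.

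On each cell, $O(B^2)$ bisection steps in $t$ give an upper bound for the minimum of $Q_B$ with error at most $e^{-B^2}$. Select the cell with the smallest such bound $t_*$. Halve it in each coordinate in turn, always keeping a half that contains a point with $Q_B\le t_*$. After $O(B^2)$ steps the remaining box has diameter at most $e^{-B^2}$. Since $Q$ is Lipschitz, its center $\boldsymbol\alpha_\epsilon$ satisfies

$$Q(\boldsymbol\alpha_\epsilon)\le\min_UQ+Ce^{-cB^2}.$$

Choose $B=\lceil C_2(\log1/\epsilon)^{1/2}\rceil$ with $C_2$ large. This proves the first inequality in (5.1), and (5.5) gives the stated cost. By the definition of the envelope,

$$L_Q\,\delta(\boldsymbol\alpha_\epsilon)^2\le Q(\boldsymbol\alpha_\epsilon)-Q(\hat{\boldsymbol\alpha}_\epsilon)\le\epsilon,$$

so the second inequality follows from (4.5). The last assertion is a consequence of (4.2). ∎

**Remark 5.2.** The linear exponent in (3.1) is what makes this cost smaller than every power of $1/\epsilon$. With a stability constant $e^{CH^{4/3}}$, the count (5.5) would become $e^{CB^2}$, which is only a polynomial bound in $1/\epsilon$.
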